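\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Minimax Scaling Law for Projected Stochastic Gradient Descent\\ in Quadratically Parameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Quadratically parameterized linear regression is a simple model in which feature learning changes a scaling law. Suppose the covariance eigenvalues decay as $i^{-\alpha}$ and the signal in the $i$-th eigendirection decays as $i^{-\beta}$. For $\alpha>\beta$, Ding, Zhang, Zhao and Fang showed that $T$ steps of one-pass SGD reach excess risk $T^{-(2\beta-2)/(\alpha+\beta)}$, which is polynomially larger than the minimax risk $T^{-(\beta-1)/\beta}$. We close this gap. We keep every weight above a tiny positive floor and start the geometric step size decay far above the usual stability threshold. The last iterate then attains the minimax rate, up to logarithms, for all $\alpha,\beta>1$. The step size is a scalar, and the schedule and initialization depend only on $T$. The floor is essential: without it, no non-increasing schedule that keeps the risk bounded improves the earlier exponent. With added label noise, the method satisfies an oracle inequality for general spectra, signed targets and dependent sub-Gaussian covariates.
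\end{abstract}

\section{Introduction}

Scaling laws describe the test error of a trained model as a power of its size and of the number of samples \cite{kaplan}. The exponents depend on the data, on the parameterization and on the optimizer. A basic question is whether a simple optimizer can reach the best exponent that the data allow.

In linear regression the obstacle is conditioning. Let the covariance have eigenvalues $\lambda_i\asymp i^{-\alpha}$, and let the target satisfy $\lambda_i(w_i^*)^2\asymp i^{-\beta}$. With $T$ samples, about $T^{1/\beta}$ coordinates can be estimated. However, the top of the spectrum limits the step size of SGD to a constant, and then only about $T^{1/\alpha}$ coordinates have time to move. SGD is therefore suboptimal when $\alpha>\beta$ \cite{zhang}.

Ding, Zhang, Zhao and Fang \cite{ding} showed that feature learning removes part of this loss. They train the predictor $\sum_{i\le M}v_i^2x_i$ by SGD. Their Theorem 4.1 bounds the excess risk, up to logarithms and with probability $0.95$, by
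\begin{equation}\label{eq:old}
\frac1{M^{\beta-1}}+\frac DT+\frac{\one_{D<M}}{D^{\beta-1}},
\qquad D=\min\big\{T^{1/\max\{\beta,(\alpha+\beta)/2\}},\,M\big\}.
\end{equation}
Their step size and initialization are chosen using $\alpha$ and $\beta$. They also give a matching lower bound for their algorithm, so a better exponent requires some change to it.

We show that a small change suffices. After each step we replace $v_i$ by $\max\{v_i,\epsilon\}$, and we begin the step size decay at a very large value. We prove \eqref{eq:old} with
\[
D=\min\{T^{1/\beta},\,M\}\qquad\text{for all }\alpha,\beta>1 .
\]
The spectral exponent $\alpha$ no longer appears in the rate. For large $M$ and $\alpha>\beta$, the exponents of $1/T$ compare as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Exponent & $\alpha=3,\ \beta=2$\\
\midrule
SGD, linear model \cite{zhang} & $(\beta-1)/\alpha$ & $1/3$\\
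SGD, quadratic model \cite{ding} & $(2\beta-2)/(\alpha+\beta)$ & $2/5$\\
Projected SGD, quadratic model (Theorem \ref{thm:main}) & $(\beta-1)/\beta$ & $1/2$\\
Minimax & $(\beta-1)/\beta$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

The mechanism comes from the multiplicative form of the update. If the step size is much too large for a coordinate, each step changes the sign of its weight with constant probability, and the projection then sends the weight back to the floor. Such a coordinate stays dormant instead of diverging. Meanwhile the same step size trains the coordinates of small variance. As the step size decays, every coordinate that can be estimated passes through a range of step sizes that suits it.

Our contributions are the following.
\begin{itemize}
\item We prove the minimax scaling law, up to logarithms, for all $\alpha,\beta>1$ and all $M$. The algorithm does not use $\alpha$ or $\beta$, and the failure probability is superpolynomially small (Theorem \ref{thm:main}).
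\item With added label noise we prove an oracle inequality that needs no power laws, Gaussianity or independence (Theorem \ref{thm:oracle}).
\item We show that without the projection, the exponent of \cite{ding} cannot be improved by any uniform initialization and non-increasing schedule that keep the risk bounded (Theorem \ref{thm:lower}).
\end{itemize}

\section{Related Works}

\noindent\textbf{Linear Regression.}
Geometric step size decay for least squares is analyzed in \cite{ge,wu}, and scaling laws in model and sample size in \cite{lin}. Zhang et al.\ \cite{zhang} prove the lower bound $T^{-(\beta-1)/\beta}$. Under a uniform bound on the gradient noise, they attain it by SGD for $\alpha\le\beta$ and by momentum for $\alpha\le2\beta$. Recent work on the linear model studies optimal schedules \cite{bordelon,lischedule}, sign descent \cite{kim,wang} and preconditioning \cite{precond}. The minimax rate itself is classical and is attained, for instance, by least squares on the first $T^{1/\beta}$ coordinates. Our question is whether the parameterization can deliver it with one scalar step size, no auxiliary state and no knowledge of the exponents.

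\medskip\noindent\textbf{Feature Learning.}
The quadratic parameterization has been studied mostly for its bias towards sparse solutions \cite{vask,woodworth}. The closest work is \cite{ding}, whose model and assumptions we adopt. We know of no better rate than theirs for one-pass SGD in this setting. Li and Lin \cite{lilin} obtain adaptive bounds similar in form to our oracle inequality, for early-stopped gradient flow on a diagonal model with orthonormal features. Step size stability, which is the obstacle here, does not arise for a flow. Other recent results on diagonal networks concern scaling laws of empirical risk minimizers \cite{defilippis} and high-dimensional limits of SGD \cite{garcia}.

\medskip\noindent\textbf{Large Step Sizes and Noise.}
It is known that multiplicative gradient noise drives weights to zero, and that they can be refitted after the step size is lowered \cite{haochen,pillaud,andri,chen}. We use this idea. From HaoChen et al.\ \cite{haochen} we also take added label noise and the use of a concave power of the weights as a potential. Our moment bounds are drift arguments in the style of Hajek \cite{hajek}. The new point is that a floor extends the collapse to step sizes at which SGD would explode, while limiting its depth so that the weights can recover in time.

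\section{Set up}

\subsection{Notation}
We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants, and $\widetilde O$ hides powers of $\log T$. Let $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $x\wedge y=\min\{x,y\}$. The $\ell^2$ norm is $\|\cdot\|$, and $\|X\|_{\psi_2}=\inf\{c>0:\E e^{X^2/c^2}\le2\}$. Expectation and probability given the first $t$ samples are $\E_t$ and $\Prob_t$. The positive constants $c,C$ may change from line to line and never depend on $T$ or $M$.

\subsection{Quadratically Parameterized Model}
As in \cite{ding}, the covariate $x=(x_i)_{i\ge1}$ is written in the eigenbasis of its covariance. Thus $\E[x_ix_j]=\lambda_i\one_{i=j}$, with $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. The response is $y=\sum_iw_i^*x_i+\xi$, where $\E[\xi x_i]=0$ for all $i$. Put
\[
z_i=x_i/\sqrt{\lambda_i},\qquad \mu_i=\lambda_i(w_i^*)^2,\qquad h_i=\lambda_i|w_i^*|,
\]
and suppose $\sum_i\mu_i<\infty$. A model of size $M$ predicts $\sum_{i\le M}w_ix_i$. In the \emph{unsigned model} of \cite{ding}, $w_i=v_i^2$ and $w_i^*=(v_i^*)^2\ge0$. In the \emph{signed model}, $w_i=v_i^2-u_i^2$ and $w^*$ has arbitrary signs. Our upper bounds hold for both. The excess risk, denoted $\mathcal R_M-\E[\xi^2]$ in \cite{ding}, is
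\[
\Ex(w)=\sum_{i\le M}\lambda_i(w_i-w_i^*)^2+\sum_{i>M}\mu_i .
\]

\subsection{Data Distribution Assumptions}
\begin{assumption}[Gaussian Data]\label{ass:gauss}
The $x_i\sim\mathcal N(0,\lambda_i)$ are independent. The noise $\xi$ is independent of $x$, centered and sub-Gaussian, with variance $\sigma^2>0$.
\end{assumption}
\begin{assumption}[Power Laws]\label{ass:power}
For some $\alpha,\beta>1$ and $C_0>0$, we have $\lambda_i\asymp i^{-\alpha}$ and $\mu_i\le C_0i^{-\beta}$.
\end{assumption}
These are the assumptions of \cite{ding}, except that we need no lower bound on $\mu_i$ and we ask for $\sigma>0$. The case $\sigma=0$ is covered by Theorem \ref{thm:oracle}. The analysis of the dynamics uses only the following weaker conditions.
\begin{assumption}[General Data]\label{ass:gen}
There are $K\ge1$, $q\in(0,1)$ and $s>0$ with the following properties.
\begin{itemize}
\item[{[B$_1$]}] $\sum_i\mu_i\le s^2$, $\|\xi\|_{\psi_2}\le Ks$, and $\|\langle d,z\rangle\|_{\psi_2}\le K\|d\|$ for all $d\in\ell^2$.
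\item[{[B$_2$]}] For all $i$, all $\|d\|\le5s$ and both signs, $\Prob\big(\pm z_i(\langle d,z\rangle-\xi)\ge qs\big)\ge q$.
\end{itemize}
\end{assumption}

\subsection{Algorithm}
Algorithm \ref{alg} is the SGD update of \cite{ding} followed by Euclidean projection onto $[\epsilon,\infty)^M$.

\begin{algorithm}[ht]
\caption{Projected SGD}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} an integer $L$ and step sizes $\eta_0\ge\dots\ge\eta_{T-1}>0$.
\STATE Set $\epsilon=e^{-L^3}$ and initialize every weight to $\epsilon$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a new independent sample $(x,y)$ and let $r_t=\sum_{i\le M}w_i^tx_i-y$.
\STATE $v_i^{t+1}\leftarrow\max\{\epsilon,\ v_i^t(1-\eta_tr_tx_i)\}$ for $i\le M$.
\STATE In the signed model, also $u_i^{t+1}\leftarrow\max\{\epsilon,\ u_i^t(1+\eta_tr_tx_i)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $T\ge2L+1$ and $n=\lfloor T/(2L+1)\rfloor$, so that $n\ge T/(6L)$. The \emph{full schedule} uses the values $2^L,2^{L-1},\dots,2^{-L}$ in turn, for $n$ steps each, and keeps the last value until the end. The \emph{gapped schedule} is the same, but skips the values in the interval $(L^{-2},e^{\sqrt L})$.

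\section{Convergence Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:gauss} and \ref{ass:power} hold. Run Algorithm \ref{alg} with $L=\lceil\log T\,\log\log T\rceil$ and the gapped schedule. There are $C$ and $T_0$, depending only on the parameters in the assumptions, such that the following holds for all $T\ge T_0$ and $M\ge1$. With $D=\min\{\lceil T^{1/\beta}\rceil,M\}$ and with probability at least $1-T^{-\log\log T}$,
\begin{equation}\label{eq:main}
\Ex(w^T)\le C\bigg(\underbrace{\frac1{M^{\beta-1}}}_{\mathrm{approximation}}+\underbrace{\frac{L^9D}{T}}_{\mathrm{variance}}+\underbrace{\frac{L^2\,\one_{D<M}}{D^{\beta-1}}}_{\mathrm{bias}}\bigg),
\end{equation}
and $\Ex(w^t)\le C$ for all $t\le T$.
\end{theorem}

Substituting the value of $D$ gives the scaling law.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, and with the same probability,
\[
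\Ex(w^T)\le CM^{-(\beta-1)}+\widetilde O\big(T^{-(\beta-1)/\beta}\big)\qquad\text{for all }\alpha,\beta>1 .
\]
\end{corollary}

\noindent\textbf{Given the sample size $T$:} every $M\ge T^{1/\beta}$ gives the rate $\widetilde O(T^{-(\beta-1)/\beta})$.

\smallskip\noindent\textbf{Given the compute budget $F=MT$:} the choice $M\asymp F^{1/(1+\beta)}$ gives $\widetilde O(F^{-(\beta-1)/(\beta+1)})$. For $\alpha>\beta$, the allocation in \cite{ding} gives the smaller exponent $(2\beta-2)/(\alpha+\beta+2)$.

\begin{remark}\label{rem:minimax}
Both exponents in Corollary \ref{cor} are optimal. If $\mu_i\asymp i^{-\beta}$, every model of size $M$ has excess risk at least $cM^{-(\beta-1)}$. The minimax lower bound $T^{-(\beta-1)/\beta}$ is known \cite{zhang}. Appendix \ref{app:lower} recalls a proof that it holds with constant probability, even for positive targets with $\mu_i\asymp i^{-\beta}$.
\end{remark}

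The next theorem compares Algorithm \ref{alg} with an oracle that knows which coordinates are worth estimating, in the sense of Donoho and Johnstone \cite{dj}.

\begin{theorem}\label{thm:oracle}
Suppose only that {\rm[B$_1$]} holds with $s=B$. There are $L_0$ and $C$, depending only on $K$, with the following property. Let $L\ge L_0$ and $T\ge2L+1$. Suppose that $T$, $B$, $1/B$ and $\sum_i\lambda_i$ are at most $e^{L/8}$, and that $|w_i^*|\le e^{L/8}$ whenever $\mu_i\ge B^2/T$. Add independent $\mathcal N(0,L^4B^2)$ noise to each label and run Algorithm \ref{alg} with the full schedule. Then, with probability at least $1-e^{-L}$,
\[
\Ex(w^T)\le\sum_{i>M}\mu_i+CL^2\sum_{i\le M}\min\Big\{\mu_i,\ \frac{L^{11}B^2}{T}\Big\}+B^2e^{-L}.
\]
\end{theorem}

The eigenvalues enter only through the $\mu_i$ and the logarithmic parameter $L$. Under Assumption \ref{ass:power}, the choice $B=L=\lceil\log T\log\log T\rceil$ meets the hypotheses for large $T$. So the rate of Corollary \ref{cor} extends to dependent sub-Gaussian covariates, and to noise that vanishes or depends on $x$.

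Our last result shows that the gain cannot be obtained by retuning unprojected SGD.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:gauss} and \ref{ass:power} hold with Gaussian $\xi$, $\mu_i\asymp i^{-\beta}$ and $\alpha>\beta$. Fix $H>0$. Run SGD without projection on the unsigned model, with any $M$, any common initial weight $v_i^0=\epsilon>0$, and any deterministic step sizes $\eta_0\ge\dots\ge\eta_{T-1}\ge0$. Then
\[
\Prob\Big(\max_{t\le T}\Ex(w^t)\le H\ \text{ and }\ \Ex(w^T)\le c\,T^{-\frac{2\beta-2}{\alpha+\beta}}\Big)\le CT^{-c},
\]
where $c,C>0$ do not depend on $T$, $M$, $\epsilon$ or the step sizes.
\end{theorem}

\section{Proof Sketch of Theorem \ref{thm:main}}

This section is informal, and the proofs are in Appendix \ref{app:main}. Each coordinate passes through two phases, at times that differ between coordinates.

\subsection{Phase I: Dormancy}
Consider a weight near the floor. If $\eta\sqrt{\lambda_i}$ is small, the drift of $\log v_i$ is about $\eta\lambda_iw_i^*-\eta^2\lambda_i\E[r^2]/2$. This is negative when $\eta\ge C|w_i^*|$. If $\eta\sqrt{\lambda_i}$ is large, unprojected SGD explodes, but the projection resets the weight with probability at least $q$ at every step. In both cases a small power of $v_i$ is a supermartingale, up to a negligible term. So the weight stays negligible as long as $\eta\ge C|w_i^*|$ (Lemma \ref{lem:sleep}).

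When $\eta$ crosses this threshold, $w_i$ may overshoot its target by a factor of order $L$ (Lemma \ref{lem:ceil}). This matters only for the few coordinates that carry most of the signal. The gap in the schedule makes them cross at a small step size, and the risk then stays bounded throughout (Lemma \ref{lem:stable}).

\subsection{Phase II: Estimation}
Once $\eta$ is below $|w_i^*|$ by a logarithmic factor, the potential
\[
V(\rho)=(\rho^2-1)^2+\rho+\rho^{-1}-2,\qquad \rho=v_i/v_i^*,
\]
contracts at rate $\eta h_i$ down to its noise level. This one function controls both the escape from the floor and the final convergence (Lemma \ref{lem:est}). Up to logarithms, coordinate $i$ is therefore learned to accuracy $1/T$ if the schedule contains a stage with
\[
\frac1{T\lambda_i|w_i^*|}\le\eta\le|w_i^*| .
\]
This interval is nonempty exactly when $\mu_i\ge1/T$, which is the statistical threshold. If $\alpha>\beta$ and $\mu_i\asymp i^{-\beta}$, then $|w_i^*|$ grows with $i$, so the coordinates of smallest variance leave the floor first.

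\section{Conclusions}
In quadratically parameterized regression, a floor on the weights and a wide geometric schedule make SGD minimax optimal up to logarithms, for every power-law spectrum and without knowledge of the exponents. The result is asymptotic. We have not optimized the logarithms, and the floor in our proof is so small that an implementation would have to store the logarithms of the weights. As in \cite{ding}, the model is diagonal in the eigenbasis of the covariance. Other bases remain open.

\appendix
\section{Proofs of Main Results}\label{app:main}

Theorems \ref{thm:main} and \ref{thm:oracle} follow from one bound for general deterministic non-increasing schedules. Define
\[
\bar\eta_i=\max\Big\{\eta_t:\ \eta_t\le\frac{16|w_i^*|}{q^3s^2}\Big\},\qquad
\hat\eta_i=\min\Big\{\eta_t:\ h_i\sum_{k=t}^{T-1}\eta_k\ge16L^3\Big\},
\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$.

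\begin{theorem}\label{thm:gen}
Let Assumption \ref{ass:gen} hold. There are $L_0$ and $C$, depending only on $K$ and $q$, with the following property. Suppose that $L\ge L_0$, that $T$, $\eta_0$, $s$, $1/s$ and $\sum_i\lambda_i$ are at most $e^L$, and that
\begin{equation}\label{eq:adm}
s^2\sum_{i\le M}\lambda_i\bar\eta_i^2\le L^{-3}.
\end{equation}
Then, with probability at least $1-e^{-L}$, Algorithm \ref{alg} satisfies $\max_{t\le T}\Ex(w^t)\le25s^2$ and
\begin{equation}\label{eq:gen}
\Ex(w^T)\le\sum_{i>M}\mu_i+CL^2\sum_{i\le M}\min\{\mu_i,\ L^3s^2\hat\eta_ih_i\}+s^2e^{-L^2/2}.
\end{equation}
The minimum is read as $\mu_i$ when $\hat\eta_i=\infty$.
\end{theorem}

Throughout the proof of this theorem, $L$ is large in terms of $K$ and $q$.

\subsection{Normalization and Stopping Time}
In the signed model, replacing $(x_i,w_i^*,v_i,u_i)$ by $(-x_i,-w_i^*,u_i,v_i)$ preserves the algorithm and the assumptions. So we may assume $w_i^*\ge0$ for all $i$. Set
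\[
\theta_i=\frac{\sqrt{\lambda_i}\,w_i^*}{s},\quad
a_{i,t}=\frac{\sqrt{\lambda_i}\,(v_i^t)^2}{s},\quad
b_{i,t}=\frac{\sqrt{\lambda_i}\,(u_i^t)^2}{s},\quad
\epsilon_i=\frac{\sqrt{\lambda_i}\,\epsilon^2}{s},\quad
\gamma_{i,t}=\eta_ts\sqrt{\lambda_i}.
\]
Let $g_{i,t}=r_tz_i/s$, where $z_i$ comes from the sample drawn at step $t$. For $i>M$ put $a_{i,t}=b_{i,t}=0$. In the unsigned model put $b\equiv0$ and ignore its recursion. Then $\|\theta\|\le1$, $\Ex(w^t)=s^2\sum_i(a_{i,t}-b_{i,t}-\theta_i)^2$, and for $i\le M$
\begin{equation}\label{eq:rec}
\begin{aligned}
a_{i,t+1}&=\max\{\epsilon_i,\ a_{i,t}(1-\gamma_{i,t}g_{i,t})_+^2\},\\
b_{i,t+1}&=\max\{\epsilon_i,\ b_{i,t}(1+\gamma_{i,t}g_{i,t})_+^2\}.
\end{aligned}
\end{equation}
We drop the indices $i$ and $t$ when they are fixed.

Let $\tau=e^{-L^2}$, $p=20L$, $\bar\theta_i=\theta_i+\tau$ and $J=\{i\le M:\lambda_i\ge e^{-8L}\}$. The hypotheses give
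\begin{equation}\label{eq:range}
\begin{gathered}
|J|\le e^{9L},\qquad \gamma_{i,t}\le e^{3L},\qquad \textstyle\sum_i\epsilon_i^2\le e^{-2L^3},\\
\epsilon_i\ge e^{-2L^3-5L}\ \ (i\in J),\qquad \gamma_{i,t}\le e^{-2L}\ \ (i\le M,\ i\notin J).
\end{gathered}
\end{equation}
Let $\zeta$ be the first $t\le T$ with $\sum_i(a_{i,t}^2+b_{i,t}^2)>16$, and let $\zeta=\infty$ if there is none. On $\{t<\zeta\}$ we have $\sum_i(a_{i,t}-b_{i,t}-\theta_i)^2\le25$. Given the past, $g_{i,t}$ is then a product of two variables with $\psi_2$ norms at most $K$ and $6K$, so it is sub-exponential \cite[Section 2.7]{vershynin}. Together with [B$_2$], this gives a constant $G=G(K)\ge1$ such that, on $\{t<\zeta\}$,
\begin{gather}
\E_tg=a-b-\theta,\qquad \E_tg^2\le G^2,\qquad \Prob_t(\pm g\ge q)\ge q,\label{eq:g1}\\
\Prob_t(|g|>x)\le2e^{-x/G}\ \ (x>0),\qquad \E_te^{mg}\le e^{m\E_tg+G^2m^2}\ \ (|m|\le1/G).\label{eq:g2}
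\end{gather}

\begin{lemma}\label{lem:excl}
If $t\le T$ and $t<\zeta$, then $\min\{a_{i,t},b_{i,t}\}\le\tau$ for every $i\le M$.
\end{lemma}
\begin{proof}
Only the signed model needs proof. We show by induction that $a_tb_t\le4\epsilon_i$, which is at most $\tau^2$. This holds at $t=0$. Let $t+1<\zeta$, so that $a_{t+1},b_{t+1}\le4$. If one of them equals $\epsilon_i$, we are done. Otherwise \eqref{eq:rec} forces $|\gamma g|<1$, and $a_{t+1}b_{t+1}=a_tb_t(1-\gamma^2g^2)^2\le a_tb_t$.
\end{proof}

\subsection{Proof of Phase I}
For $i\in J$, let $t_i$ be the first $t<T$ with $\gamma_{i,t}<8\bar\theta_i/q^3$, and let $\bar\gamma_i=\gamma_{i,t_i}$. If there is no such $t$, set $t_i=T$ and $\bar\gamma_i=0$. These quantities are deterministic. If $\theta_i\ge\tau$, then $\bar\gamma_i\le16\theta_i/q^3$ and hence $\bar\gamma_i\le s\sqrt{\lambda_i}\,\bar\eta_i$. Otherwise $\bar\gamma_i\le16\tau/q^3$. By \eqref{eq:adm} and \eqref{eq:range},
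\begin{equation}\label{eq:bar}
\sum_{i\in J}\bar\gamma_i^2\le2L^{-3}.
\end{equation}

\begin{lemma}[Dormancy]\label{lem:sleep}
Let $i\in J$. With probability at least $1-e^{-15L}$, both $a_i$ and $b_i$ are at most $\tau$ at time $t_i\wedge\zeta$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the minimum of $t_i$, $\zeta$ and the first time at which $\max\{a_t,b_t\}>\tau$. Put $p_0=L^{-3/2}$. On $\{t<\kappa\}$ we have $|\E_tg|\le\bar\theta\le q^3\gamma/8$. We claim that on this event
\begin{equation}\label{eq:super}
\E_t(1-\gamma g)_+^{p_0}\le1.
\end{equation}

\emph{Case I: $\gamma\ge1/q$.} By \eqref{eq:g1}, $(1-\gamma g)_+$ vanishes with probability at least $q$. H\"older's inequality gives
\[
\E_t(1-\gamma g)_+^{p_0}\le(1-q)^{1-p_0}(1+\gamma G)^{p_0}\le\exp\big(-q/2+L^{-3/2}\log(1+Ge^{3L})\big)\le1 .
\]

\emph{Case II: $\gamma<1/q$.} Apply Lemma \ref{lem:power} with $x=-\gamma g$. By \eqref{eq:g1} we have $\E_t\min\{x_-^2,1\}\ge q(q\gamma)^2$. Hence
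\[
\E_t(1-\gamma g)_+^{p_0}\le1+p_0\gamma^2\Big(\frac{q^3}8-\frac{q^3}4+\frac{p_0G^2}2\Big)\le1 .
\]

This proves \eqref{eq:super}. By \eqref{eq:rec}, $\E_ta_{t+1}^{p_0/2}\le a_t^{p_0/2}+\epsilon_i^{p_0/2}$ on $\{t<\kappa\}$. Summing over $t$ gives $\E a_\kappa^{p_0/2}\le(T+1)\epsilon_i^{p_0/2}$. Since $\epsilon_i\le e^{-L^3}$, Markov's inequality yields
\[
\Prob(a_\kappa>\tau)\le2e^L\exp\big(-L^{-3/2}(L^3-L^2)/2\big)\le e^{-15L}/2 .
\]
The same argument with $-g$ applies to $b$. If both $a_\kappa$ and $b_\kappa$ are at most $\tau$, then $\kappa=t_i\wedge\zeta$.
\end{proof}

\begin{lemma}[Overshoot]\label{lem:ceil}
Let $i\in J$ and $A_i=\bar\theta_i+2pG^2\bar\gamma_i$. With probability at least $1-2e^{-15L}$, both $a_i$ and $b_i$ are at most $eA_i$ at time $\zeta\wedge T$.
\end{lemma}
\begin{proof}
Let $t_i\le t<\zeta\wedge T$. Then $\gamma\le\bar\gamma$, so $2p\gamma\le1/G$ by \eqref{eq:bar}. By \eqref{eq:g2},
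\[
\E_t(1-\gamma g)_+^{2p}\le\E_te^{-2p\gamma g}\le\exp\big(-2p\gamma(\E_tg-2pG^2\gamma)\big).
\]
The right side is always at most $e^2$, because $|\E_tg|\le G$. If $a_t>A$, then $a_t>\tau$, and Lemma \ref{lem:excl} gives $b_t\le\tau$. In that case $\E_tg\ge a_t-\bar\theta\ge2pG^2\gamma$, and the right side is at most $1$. Since $\epsilon_i\le A$, in both cases
\[
\E_ta_{t+1}^p\le a_t^p+8A^p .
\]
The same bound holds for $b$, because $b_t>A$ implies $a_t\le\tau$ and so $\E_t[-g]\ge b_t-\bar\theta$.

Let $\mathcal A=\{t_i<\zeta\wedge T,\ \max\{a_{t_i},b_{t_i}\}\le\tau\}$, an event determined at time $t_i$. Summing over $t$ gives $\E[\one_{\mathcal A}\,a_{\zeta\wedge T}^p]\le(8T+1)A^p$. Hence $\Prob(\mathcal A,\ a_{\zeta\wedge T}>eA)\le9e^{-19L}$, and likewise for $b$. On the event of Lemma \ref{lem:sleep}, either $\mathcal A$ holds, or $\zeta\wedge T=t_i\wedge\zeta$ and both weights are at most $\tau\le A$ at that time. A union bound completes the proof.
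\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $Y_t=\sum_{i\le M,\,i\notin J}(a_{i,t}^2+b_{i,t}^2)$. With probability at least $1-3e^{-6L}$, we have $\zeta=\infty$, $Y_T\le\tau$, and
\begin{equation}\label{eq:crude}
(a_{i,T}-b_{i,T}-\theta_i)^2\le CL^2(\theta_i^2+\tau^2)\qquad\text{for all }i\in J .
\end{equation}
\end{lemma}
\begin{proof}
For $i\le M$ outside $J$ and $t<\zeta$, \eqref{eq:range} and \eqref{eq:g2} give $\E_t(1\mp\gamma g)_+^4\le e^{4G\gamma+16G^2\gamma^2}\le e^{1/T}$. So $\E_tY_{t+1}\le e^{1/T}Y_t+2e^{-2L^3}$ on $\{t<\zeta\}$, and
\[
\E Y_{\zeta\wedge T}\le2e(T+1)e^{-2L^3}\le\tau^2 .
\]
Thus $Y_{\zeta\wedge T}\le\tau$ with probability at least $1-\tau$. Intersect this event with those of Lemma \ref{lem:ceil} for $i\in J$. The intersection has probability at least $1-3e^{-6L}$. By \eqref{eq:bar},
\[
\Big(\sum_{i\in J}A_i^2\Big)^{1/2}\le1+\tau|J|^{1/2}+40\sqrt2\,G^2L^{-1/2}\le1.02 .
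\]
At time $\zeta\wedge T$ we therefore have $\sum_i(a_i^2+b_i^2)\le2e^2(1.02)^2+\tau<16$. This forces $\zeta=\infty$. Finally, $\bar\gamma_i\le8\bar\theta_i/q^3$ gives $A_i\le CL\bar\theta_i$, which proves \eqref{eq:crude}.
\end{proof}

\subsection{Proof of Phase II}
When $\hat\eta_i<\infty$, put $\hat\gamma_i=s\sqrt{\lambda_i}\,\hat\eta_i$ and $\nu_i=L^3\hat\gamma_i/\theta_i$. Note that $\gamma_{i,t}\theta_i=\eta_th_i$.

\begin{lemma}[Estimation]\label{lem:est}
Let $i\in J$ satisfy $\hat\eta_i<\infty$ and $\nu_i\le1/16$. Then
\[
\Prob\big(\zeta=\infty,\ (a_{i,T}-b_{i,T}-\theta_i)^2>16\nu_i\theta_i^2+2\tau^2\big)\le e^{-15L}.
\]
\end{lemma}
\begin{proof}
Let $\hat t$ be the last $t$ with $\theta\sum_{k\ge t}\gamma_k\ge16L^3$, so that $\hat\gamma=\gamma_{\hat t}$. Since $T\hat\gamma\theta\ge1$ and $\theta\le1$,
\begin{equation}\label{eq:hat}
\epsilon_i\le\tau<e^{-L}\le\hat\gamma\le\theta/L^3 .
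\end{equation}
Put $\rho_t=\sqrt{a_t/\theta}$ and $X_t=V(\rho_t)+\nu$, with $V$ and $W$ as in Lemma \ref{lem:V}. Below, $V$ and $W$ are evaluated at $\rho_t$.

\emph{Step I: one-step bound.} Fix $\hat t\le t<\zeta\wedge T$ and let $I_t$ be the indicator of $\{|g_t|\le L^{5/4}\}$. If $I_t=1$, then $|\gamma g|\le1/2$ and $\rho_{t+1}=\max\{\sqrt{\epsilon_i/\theta},\ \rho_t(1-\gamma g)\}$. The potential decreases on $(0,1]$ and $\epsilon_i\le\theta$, so taking this maximum does not increase it. By Lemma \ref{lem:V}(iii), when $I_t=1$,
\[
0<X_{t+1}\le X_t-\gamma gW+43\gamma^2L^{5/2}(V+1).
\]
We use $1+x\le e^x$ and then \eqref{eq:g2} with $m=-p\gamma W/X_t$. This is allowed, because Lemma \ref{lem:V}(ii) gives $|W|\le8(V+1)\le8X_t/\nu$, and so $|m|\le8p/L^3\le1/G$. We obtain
\[
\E_t[I_tX_{t+1}^p]\le X_t^p\,e^{p\gamma Z/X_t},\qquad
Z=-W\,\E_tg+43\gamma L^{5/2}(V+1)+G^2p\gamma\,\frac{W^2}{X_t}.
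\]

\emph{Step II: drift.} We have $\E_tg=\theta(\rho_t^2-1)-b_t$. If $\rho_t\le1$, then $b_tW\le0$. If $\rho_t>1$, then $a_t>\tau$, so $b_t\le\tau$ by Lemma \ref{lem:excl}. With Lemma \ref{lem:V}(i), both cases give
\[
-W\,\E_tg\le-\theta V/2+8\tau(V+1).
\]
Also $W^2/X_t\le64(V+1)$. Since $\tau,\gamma\le\hat\gamma=\theta\nu/L^3$,
\[
Z\le-\frac{\theta V}2+\big(8+43L^{5/2}+64G^2p\big)\hat\gamma(V+1)
\le-\frac{\theta V}2+\frac{\theta\nu(V+1)}8\le\frac\theta8(\nu-3V).
\]
If $V\ge\nu$, then $Z\le-\theta X_t/8$. If $V<\nu$, then $X_t\le2\nu$ and $p\gamma Z/X_t\le1$. In both cases
\begin{equation}\label{eq:drift}
\E_t[I_tX_{t+1}^p]\le e^{-p\gamma_t\theta/8}X_t^p+e(2\nu)^p .
\end{equation}

\emph{Step III: iteration.} Let $\mathcal H_t$ be the event that $t<\zeta$ and $I_k=1$ for all $\hat t\le k<t$. These events decrease in $t$, and $\mathcal H_t$ is determined at time $t$. On $\mathcal H_{\hat t}$ we have $\epsilon_i\le a_{\hat t}\le4$. By \eqref{eq:range} and \eqref{eq:hat}, this gives $\rho_{\hat t}^2\le4e^L$ and $1/\rho_{\hat t}\le e^{L^3+5L/2}$, so $X_{\hat t}\le e^{L^3+3L}$. Iterating \eqref{eq:drift} and using $\nu\ge e^{-L}$,
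\[
\E[\one_{\mathcal H_T}X_T^p]\le\big(e^{L^3+3L}e^{-2L^3}\big)^p+eT(2\nu)^p\le4T(2\nu)^p .
\]
Hence $\Prob(\mathcal H_T,\ X_T>2e\nu)\le4e^{-19L}$. By \eqref{eq:g2}, $\Prob(\{\zeta=\infty\}\setminus\mathcal H_T)\le2Te^{-L^{5/4}/G}$. The sum of these two probabilities is at most $e^{-15L}$.

On the rest of $\{\zeta=\infty\}$ we have $(a_T/\theta-1)^2\le X_T\le8\nu\le1/2$. So $a_T\ge\theta/4>\tau$, and $b_T\le\tau$ by Lemma \ref{lem:excl}. Therefore $(a_T-b_T-\theta)^2\le16\nu\theta^2+2\tau^2$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
With probability at least $1-4e^{-6L}\ge1-e^{-L}$, the event of Lemma \ref{lem:stable} holds and none of the bad events in Lemma \ref{lem:est} occurs. Since $\zeta=\infty$, we have $\Ex(w^t)\le25s^2$ for all $t\le T$. Write $e_i=(a_{i,T}-b_{i,T}-\theta_i)^2$ and $m_i=\min\{\theta_i^2,L^3\hat\eta_ih_i\}$. When $\hat\eta_i<\infty$ we have $m_i=\theta_i^2\min\{1,\nu_i\}$.

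If $i\in J$ satisfies the hypotheses of Lemma \ref{lem:est}, then $e_i\le16m_i+2\tau^2$. For any other $i\in J$ we have $\theta_i^2\le16m_i$, so \eqref{eq:crude} gives $e_i\le CL^2(m_i+\tau^2)$. For $i\le M$ outside $J$ we have $\theta_i\sum_t\gamma_{i,t}\le e^{-L}$, so $\hat\eta_i=\infty$ and $m_i=\theta_i^2$. These last indices contribute at most $2Y_T+2\sum m_i$ in total. Altogether
\[
\sum_{i\le M}e_i\le CL^2\sum_{i\le M}m_i+CL^2e^{9L}\tau^2+2\tau .
\]
The last two terms sum to at most $e^{-L^2/2}$. Multiplying by $s^2$ gives \eqref{eq:gen}.
\end{proof}

For the two explicit schedules, and for $h_i>0$, put $\eta_i^*=16L^3/(nh_i)$. Every value in the schedule is used at least $n$ times. So $\hat\eta_i\le\eta$ for every value $\eta\ge\eta_i^*$ in the schedule. In particular, if the least power of two that is at least $\eta_i^*$ belongs to the schedule, then
\begin{equation}\label{eq:stage}
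\hat\eta_ih_i\le32L^3/n\le192L^4/T .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:sign}(i), Assumption \ref{ass:gen} holds with constants $K,q,s$ that do not depend on $T$ or $M$. Let $T$ be large. Then $L\ge L_0$, and the five quantities in Theorem \ref{thm:gen} are at most $e^L$. Put $Q=e^{\sqrt L}$. Then $Q=T^{o(1)}$, and $Q$ grows faster than every power of $L$. Assumption \ref{ass:power} gives
\[
|w_i^*|\le Ci^{(\alpha-\beta)/2},\qquad h_i\le Ci^{-(\alpha+\beta)/2}.
\]

\emph{Step I: condition \eqref{eq:adm}.} If $16|w_i^*|/(q^3s^2)<Q$, the gap forces $\bar\eta_i\le L^{-2}$. Such indices contribute at most $CL^{-4}$ to \eqref{eq:adm}. If $\alpha\le\beta$, there are no other indices. If $\alpha>\beta$, the others satisfy $i\ge cQ^{2/(\alpha-\beta)}$ and $\lambda_i\bar\eta_i^2\le C\mu_i$. They contribute at most $CQ^{-2(\beta-1)/(\alpha-\beta)}=o(L^{-3})$. So \eqref{eq:adm} holds.

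\emph{Step II: the sum in \eqref{eq:gen}.} If $\mu_i\le L^7/T$, we bound the $i$-th minimum by $\mu_i$. Suppose $\mu_i>L^7/T$. Then $i\le CT^{1/\beta}$, so $h_i=\sqrt{\lambda_i\mu_i}$ and $\eta_i^*$ lie between two fixed powers of $T$. Since $L/\log T\to\infty$, we get $\eta_i^*\in[2^{-L},2^L]$. Hence \eqref{eq:stage} holds, and the $i$-th minimum is at most $CL^7/T$, unless the relevant power of two was skipped. Call $i$ exceptional in that case.

An exceptional $i$ has $L^{-2}/2<\eta_i^*<Q$, and therefore
\[
\frac1{TQ}\le h_i\le\frac{192L^6}T,\qquad |w_i^*|=\frac{\mu_i}{h_i}\ge\frac L{192}.
\]
This is impossible when $\alpha\le\beta$. When $\alpha>\beta$, there are at most $C(TQ)^{2/(\alpha+\beta)}$ exceptional indices, and each has $\hat\eta_i\le2Q$. Their total contribution to \eqref{eq:gen} is at most $T^{2/(\alpha+\beta)-1+o(1)}$. This is $o(T^{1/\beta-1})$, because $2/(\alpha+\beta)<1/\beta$. We conclude that
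\[
\Ex(w^T)\le CM^{1-\beta}+CL^2\sum_{i\le M}\min\{\mu_i,L^7/T\}+T^{1/\beta-1}.
\]
The sum is at most $L^7D/T+CD^{1-\beta}\one_{D<M}$. The last term is at most $D/T$ if $D<M$, and at most $CM^{1-\beta}$ if $D=M$. This proves \eqref{eq:main}. The failure probability is at most $e^{-L}\le T^{-\log\log T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The added noise changes neither $w^*$ nor $\Ex$. By Lemma \ref{lem:sign}(ii), the modified data satisfy Assumption \ref{ass:gen} with $s=L^2B$ and with constants that depend only on $K$. For large $L$, the five quantities in Theorem \ref{thm:gen} are at most $e^L$, and
\[
s^2\sum_i\lambda_i\bar\eta_i^2\le\frac{256}{q^6s^2}\sum_i\mu_i\le\frac{256}{q^6L^4}\le L^{-3}.
\]
Suppose $\mu_i\ge B^2/T$. Then $h_i=\sqrt{\lambda_i\mu_i}\le e^{L/4}$ and $h_i=\mu_i/|w_i^*|\ge e^{-L/2}$. So $\eta_i^*$ lies in $[e^{-3L/8},16L^3e^{L/2}]\subset[2^{-L},2^L]$, and \eqref{eq:stage} gives $L^3s^2\hat\eta_ih_i\le192L^{11}B^2/T$. For the other indices, bound the minimum in \eqref{eq:gen} by $\mu_i$. Finally, $s^2e^{-L^2/2}\le B^2e^{-L}$.
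\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

We use the Carbery--Wright inequality \cite{cw}. If $f$ is a nonzero polynomial of degree at most two in jointly Gaussian variables, then $\Prob(|f|\le\delta(\E f^2)^{1/2})\le C\sqrt\delta$ for all $\delta>0$, with $C$ absolute. Integrating this bound gives $\E|f|^{-1/4}\le C(\E f^2)^{-1/8}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $v_i^{t+1}=v_i^tf_i$ with $f_i=1-\eta_tr_tx_i$, and let $R_t=\E_tr_t^2=\sigma^2+\Ex(w^t)$. Let $\mathcal S=\{\max_{t\le T}\Ex(w^t)\le H\}$.

\emph{Step I: large steps favor the first coordinate.} Given the past, $(r_t,x_i)$ is a centered Gaussian pair. Hence $\E_tf_1^2\ge\mathrm{Var}_t(f_1)\ge\eta_t^2\lambda_1R_t$ and $\E_t|f_i|\le1+\eta_t\sqrt{\lambda_iR_t}$. For $\eta_t>0$, the Cauchy--Schwarz, Jensen and Carbery--Wright inequalities give
\[
\E_t\Big|\frac{f_i}{f_1}\Big|^{1/8}\le\big(\E_t|f_i|^{1/4}\big)^{1/2}\big(\E_t|f_1|^{-1/4}\big)^{1/2}
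\le C\Big(\frac1{\eta_t\sigma\sqrt{\lambda_1}}+\sqrt{\frac{\lambda_i}{\lambda_1}}\Big)^{1/8}.
\]
There are constants $\eta_*$ and $i_0$ such that this is at most $1$ whenever $\eta_t>\eta_*$ and $i\ge i_0$. The steps with $\eta_t>\eta_*$ are exactly those with $t<t_0$, for some deterministic $t_0\le T$. Since $v_i^0=v_1^0$, we get $\E|v_i^{t_0}/v_1^{t_0}|^{1/8}\le1$ for $i_0\le i\le M$. On $\mathcal S$ we have $w_1^{t_0}\le C_1:=w_1^*+\sqrt{H/\lambda_1}$. By Markov's inequality,
\[
\Prob\big(\mathcal S,\ w_i^{t_0}>C_1\sqrt{w_i^*}\big)\le(w_i^*)^{-1/32}.
\]

\emph{Step II: small steps are too slow.} Let $N=\lceil C_2T^{2/(\alpha+\beta)}\rceil$, where $C_2\ge i_0$ is a large constant. Let $N<i\le\min\{2N,M\}$. If $t\ge t_0$ and $\Ex(w^t)\le H$, then
\[
\E_tf_i^2\le1+2\eta_*h_i+3\eta_*^2\lambda_i(H+\sigma^2)\le1+Ci^{-(\alpha+\beta)/2}\le1+1/T .
\]
Let $\mathcal S_t$ be the event that $w_i^{t_0}\le C_1\sqrt{w_i^*}$ and $\max_{k\le t}\Ex(w^k)\le H$. Induction on $t\ge t_0$ gives $\E[\one_{\mathcal S_T}w_i^T]\le eC_1\sqrt{w_i^*}$. Since $w_i^*\asymp i^{(\alpha-\beta)/2}$ and $\alpha>\beta$,
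\[
\Prob(\mathcal S,\ w_i^T>w_i^*/2)\le(w_i^*)^{-1/32}+2eC_1(w_i^*)^{-1/2}\le CT^{-c}.
\]
For $i>M$ set $w_i^T=0$, so that the same bound holds. Apply Markov's inequality to the number of $i\in(N,2N]$ with $w_i^T>w_i^*/2$. On $\mathcal S$, outside an event of probability $CT^{-c}$, at least $N/2$ of these indices have $w_i^T\le w_i^*/2$. Each contributes at least $\mu_i/4$ to the excess risk. So $\Ex(w^T)\ge cN^{1-\beta}$, which proves the theorem after decreasing $c$.
\end{proof}

\begin{proof}[Proof of the minimax bound in Remark \ref{rem:minimax}]
This is Assouad's argument. Take Gaussian covariates, $\xi\sim\mathcal N(0,1)$ and $N=\lceil T^{1/\beta}\rceil$. Let $\sqrt{\lambda_i}\,w_i^*=(1+\omega_i)i^{-\beta/2}$, where the $\omega_i$ are independent fair bits for $N<i\le2N$ and are zero otherwise. Flipping $\omega_i$ changes the law of the $T$ samples by Kullback--Leibler divergence $Ti^{-\beta}/2\le1/2$, hence by total variation at most $1/2$.

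Given any estimator of $w^*$, guess each $\omega_i$ by rounding to the nearer value. Each guess is wrong with probability at least $1/4$. So with probability at least $1/8$, at least $N/8$ guesses are wrong. Each wrong guess costs at least $(2N)^{-\beta}/4$ in excess risk. Thus for some $\omega$ the excess risk is at least $cT^{-(\beta-1)/\beta}$ with probability at least $1/8$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:power}
For $0<p_0\le1/2$ and all real $x$,
\[
(1+x)_+^{p_0}\le1+p_0x-\tfrac14p_0\min\{x_-^2,1\}+\tfrac12p_0^2x^2 .
\]
\end{lemma}
\begin{proof}
For $x\ge0$ this follows from concavity. On $(-1,0]$ the second derivative of $(1+x)^{p_0}$ is at most $-p_0/2$, so $(1+x)^{p_0}\le1+p_0x-p_0x^2/4$. For $x\le-1$ the left side is zero, and the right side is $\frac12(1+p_0x)^2+\frac12-\frac{p_0}4>0$.
\end{proof}

\begin{lemma}\label{lem:V}
For $\rho>0$ let $V(\rho)=(\rho^2-1)^2+\rho+\rho^{-1}-2$ and $W(\rho)=\rho V'(\rho)=(\rho^2-1)(4\rho^2+\rho^{-1})$. Then:
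\begin{itemize}
\item[(i)] $(\rho^2-1)W\ge V/2$;
\item[(ii)] $W^2\le64V(V+1)$;
\item[(iii)] $V(\rho(1-\delta))\le V(\rho)-\delta W(\rho)+43\delta^2(V(\rho)+1)$ for $|\delta|\le1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $V=U+\Psi$ with $U=(\rho^2-1)^2$ and $\Psi=(\rho-1)^2/\rho$. We use
\[
\Psi\le U/\rho,\qquad \rho^4\le2U+2,\qquad \rho^{-1}\le\Psi+2,\qquad (\rho-\rho^{-1})^2=\Psi(\Psi+4).
\]
(i) Since $8\rho^2+\rho^{-1}\ge1$, we have $V\le U(1+\rho^{-1})\le2U(4\rho^2+\rho^{-1})=2(\rho^2-1)W$.

\noindent(ii) We have $W=4\rho^2(\rho^2-1)+(\rho-\rho^{-1})$. Hence
\[
W^2\le32\rho^4U+2\Psi(\Psi+4)\le64U(U+1)+8\Psi(\Psi+1)\le64V(V+1).
\]
(iii) We have $V''(x)=12x^2-4+2x^{-3}$. For $|\delta|\le1/2$, the second derivative of $\delta\mapsto V(\rho(1-\delta))$ is therefore at most $27\rho^4+16\rho^{-1}\le86(V(\rho)+1)$. Apply Taylor's theorem.
\end{proof}

\begin{lemma}\label{lem:sign}
{\rm(i)} Assumptions \ref{ass:gauss} and \ref{ass:power} imply Assumption \ref{ass:gen}, with $K,q,s$ depending only on their parameters.

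\noindent{\rm(ii)} Suppose {\rm[B$_1$]} holds with constants $(K,B)$. Let $s\ge B$, and let $\xi'\sim\mathcal N(0,s^2)$ be independent of $(x,\xi)$. Then the data with noise $\xi+\xi'$ satisfy Assumption \ref{ass:gen} with constants $(K+2,q,s)$, where $q$ depends only on $K$.
\end{lemma}
\begin{proof}
(i) Take $s^2=\sigma^2+C_0\sum_ii^{-\beta}$. Then [B$_1$] holds for a suitable $K$. For [B$_2$], write
\[
z_i(\langle d,z\rangle-\xi)=d_iz_i^2+z_iR,\qquad R=\sum_{j\ne i}d_jz_j-\xi .
\]
Here $R$ is independent of $z_i$, $\E R^2\ge\sigma^2$ and $\|R\|_{\psi_2}\le6Ks$. The Paley--Zygmund inequality gives $\Prob(|R|\ge\sigma/2)\ge c$. Let $\delta=\sigma/(20s)$. Given such an $R$, there is a constant probability that $\delta/2\le|z_i|\le\delta$ and that $z_iR$ has the prescribed sign. On this event
\[
\pm(d_iz_i^2+z_iR)\ge|z_i|(\sigma/2-5s\delta)\ge\delta\sigma/8 .
\]
So [B$_2$] holds for a small constant $q$.

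\noindent(ii) Condition [B$_1$] follows from $\|\xi'\|_{\psi_2}\le2s$. The Paley--Zygmund inequality gives $\Prob(|z_i|\ge1/2)\ge2c_1$ for some $c_1=c_1(K)>0$. Since $\|\langle d,z\rangle-\xi\|_{\psi_2}\le6Ks$, there is $C_1=C_1(K)$ with $\Prob(|\langle d,z\rangle-\xi|>C_1s)\le c_1$. So with probability at least $c_1$, both $|z_i|\ge1/2$ and $|\langle d,z\rangle-\xi|\le C_1s$. Given such $(x,\xi)$, with a probability depending only on $K$ we have $|\xi'|\ge(C_1+1)s$ and $-z_i\xi'$ has the prescribed sign. Then $\pm z_i(\langle d,z\rangle-\xi-\xi')\ge s/2$.
\end{proof}

\end{document}
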